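# A Block Gauss–Seidel Method with an Improved Work Bound for Smooth Nonconvex Problems on Large Meshes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lin and Lin combined scaled gradient steps with block Gauss–Seidel iterations. They proved, without a rate, that the gradient tends to zero if the objective is bounded below and has a Lipschitz gradient. We combine the two ingredients differently, retain this conclusion, and bound the total work. Suppose that $n$ variables fill a two-dimensional mesh with bounded density and interact locally, that the gradient and Hessian are Lipschitz with constants independent of $n$, and that the initial objective gap is $O(n)$. Then our deterministic method brings the root mean square of the gradient down to $\sigma\le1$ in $O(n\sigma^{-5/3}\log(2/\sigma))$ exact arithmetic operations and evaluations of single derivative entries. On one- and three-dimensional meshes the exponents are $14/9$ and $28/15$. The best earlier bound linear in $n$ that we know of is $O(n\sigma^{-2})$. For $n\ge\sigma^{-2}$, that earlier bound cannot be improved by any zero-respecting method that evaluates the whole gradient in each iteration.**

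## I. Introduction

The subject of this paper is the problem

$$\min_{x\in\Re^n}J(x) \tag{1}$$

where $J$ is bounded below and $\nabla J$ is Lipschitz with constant $K$. Convexity is not assumed, and $\|\cdot\|$ denotes the Euclidean or spectral norm. Given $x^0$ and $\varepsilon>0$, we seek a point with $\|\nabla J(x)\|\le\varepsilon$. We write

$$\Delta=J(x^0)-\inf J,\qquad \sigma=\varepsilon/\sqrt n. \tag{2}$$

In a large system, $\Delta$ is typically proportional to $n$, and $\sigma$ is the accuracy required per variable.

Lin and Lin [1] solve (1) by scaled gradient steps whose directions come from a few block Gauss–Seidel cycles. Their main result [1, Theorem 2.1] is that $\nabla J(x^k)\to0$. They leave open both a convergence rate and a rule for choosing the blocks, and their proof makes no use of the mesh.

Much is now known about rates for (1). Gradient descent and randomized coordinate descent need $O(nK\Delta\varepsilon^{-2})$ partial derivatives [2], [3]. Suppose that the Hessian is also Lipschitz, with constant $\rho$. For small $\varepsilon$, accelerated and Newton–conjugate gradient methods then need $O(K^{1/2}\rho^{1/4}\Delta\varepsilon^{-7/4})$ gradients or Hessian–vector products, up to logarithms [4]–[6]. This is optimal for general first-order methods [7], [8]. The cubically regularized Newton method needs $O(\rho^{1/2}\Delta\varepsilon^{-3/2})$ iterations [9], which is also optimal [10]. Reusing Hessians saves factorizations but does not lower this iteration count [11], [12]. Since each iteration costs at least $n$ operations, the Newton bound leads to

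$$n\rho^{1/2}\Delta\varepsilon^{-3/2} \tag{3}$$

operations even if the linear algebra is free. For $\Delta$ of order $n$, this is of order $n^{5/4}\sigma^{-3/2}$. Of all these bounds, only the first, $O(n\sigma^{-2})$, is linear in the size of the system.

We give a method that converges under the assumptions of [1] and that profits from the mesh. On a two-dimensional mesh, with a Lipschitz Hessian and $\Lambda=K^2/(\rho\sigma)\ge1$, its work is

$$O\Big(\big[n^{5/6}(K\rho)^{1/3}\Delta\,\varepsilon^{-5/3}+n\Lambda^{1/6}\big]\log 2\Lambda\Big). \tag{4}$$

The second term is a start-up cost that does not involve $\Delta$. Apart from the logarithm, the first term is smaller than all the bounds above, including (3), when $1\ll\Lambda\ll n^{3/2}$. The improvement thus concerns large systems. For fixed $n$ and $\varepsilon\to0$, Newton's method keeps the better exponent.

The method reverses the nesting used in [1]. The Gauss–Seidel iteration acts on $J$ itself, and it returns to a block only after something has changed nearby. It stops when no block promises a prescribed decrease, although the gradient may then still be far above $\varepsilon$. The main point of the proof is that these local tests force the scaled gradient step for the *whole* system to be short on *every* block. The linearization is therefore accurate everywhere on the mesh, and one such step finishes the computation.

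The tools have earlier sources. Overlapping blocks go back to Schwarz. The closest work on them in optimization proves linear convergence for graph-structured quadratic problems [13] and local linear convergence for nonlinear optimal control [14]. Lists of active unknowns are used in adaptive relaxation [15]. We also use the reuse of factorizations [11], nested dissection [16], negative curvature directions from a Cholesky factorization [17], and the IMS localization formula [18]. What we claim as new is the passage from local tests to global stationarity (Lemmas 2.3 and 2.4) and the resulting work bounds.

## II. Solution Method

### A. The Mesh and the Scaling Matrix

Let $D\in\{1,2,3\}$, and let $b$ and $L$ be positive integers. Assign to each variable $x_i$ a site $a(i)\in\{1,\dots,L\}^D$. Variables $i$ and $j$ are *adjacent* if $|a(i)-a(j)|_\infty\le1$. We call $J$ *mesh-interconnected* if:

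i) no site holds more than $b$ variables, and $L^D\le bn$;

ii) $\partial J/\partial x_i$ depends only on the variables adjacent to $i$.

The interconnections may be irregular and may cross one another.

The method uses a symmetric scaling matrix $H(x)$ such that $\|H(x)\|\le K$, and $H_{ij}(x)=0$ unless $i$ and $j$ are adjacent. It may be indefinite. We measure its quality by the smallest number $\omega(t)$ such that

$$\|\nabla J(y)-\nabla J(y')-H(x)(y-y')\|\le\omega(t)\|y-y'\| \tag{5}$$

for all $x$ and all $y,y'$ within distance $t$ of $x$. The function $\omega$ is nondecreasing, and $\omega\le2K$. If $H=\nabla^2J$, then $\omega$ is at most the modulus of continuity of the Hessian. In particular, $\omega(t)\le\rho t$ in the Lipschitz case.

By *work* we mean the number of exact arithmetic operations, including comparisons and square roots, plus the number of evaluations of single entries of $\nabla J$ and $H$. In this section and its proofs, constants in $O(\cdot)$ depend only on $b$, unless other quantities are declared fixed.

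*Remark 2.1:* For convergence alone, these definitions exclude no objective considered in [1], since one may take $L=1$ and $b=n$. One may then take $H=0$ or, after enlarging $K$, any bounded symmetric scaling matrix. Boundedness is also used in the proof of [1, Corollary 2.1]. The work bounds are of interest when $b$ does not grow with $n$.

### B. Block Gauss–Seidel Method with a Work List

*1) Choice of the Blocks:* Call an integer $r\ge1$ *admissible* if

$$\omega\big(r^{3D/2+1}\sigma/K\big)\le 2K/r^2. \tag{6}$$

The value $r=1$ is always admissible. Fix an admissible $r$. For $z\in\{0,\dots,\lceil L/r\rceil\}^D$, let

$$I_z=\{i:|a(i)-rz|_\infty<r\},\qquad I_z^+=\{i:|a(i)-rz|_\infty\le r\}.$$

The $p=(\lceil L/r\rceil+1)^D$ blocks $I_z$ cover all the variables. Let $g_z(x)$ and $H_z(x)$ be the subvector of $\nabla J(x)$ and the principal submatrix of $H(x)$ indexed by $I_z$.

Blocks $z$ and $z'$ are *neighbors*, written $z\sim z'$, if $|z-z'|_\infty\le1$. A block has at most $3^D$ neighbors, itself included. The vector $g_z$ depends only on the variables in $I_z^+$, and $I_z^+$ meets $I_{z'}$ only if $z'\sim z$.

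Set

$$\delta=\frac{5D^2\,3^{3D/2}\sqrt b\,K}{r^2},\qquad R=\frac{\varepsilon}{24\delta\sqrt p},\qquad v=r^{D-1}. \tag{7}$$

Since $p\ge n/(br^D)$ and $\delta\ge\sqrt b\,K/r^2$, we have $24vR\le r^{3D/2+1}\sigma/K$. Also $\delta\ge2K/r^2$. Hence (6) gives

$$\omega(24vR)\le\delta. \tag{8}$$

*2) Factoring a Block:* To *factor* block $z$, store $\bar H_z=H_z(x)$ and attempt a Cholesky factorization of $\bar H_z+2\delta I$. If a nonpositive pivot occurs, compute and store a unit vector $q_z$ with $q_z^T\bar H_zq_z\le-2\delta$. Otherwise, compute and store the Cholesky factor of

$$C_z=\bar H_z+3\delta I\succ\delta I.$$

The new data replace the old. The *age* of a block is the number of moves made in its neighbors since it was last factored.

*3) One Visit to a Block:* First factor the block if its age is at least $v$. Then apply one of the following rules.

i) If $q_z$ is stored, *move* the variables of $I_z$ by $s=\pm Rq_z$, with the sign chosen so that $g_z^Ts\le0$.

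ii) If $C_z$ is stored and $g_z^TC_z^{-1}g_z>\delta R^2$, *move* them by $\gamma d$, where $d=-C_z^{-1}g_z$ and $\gamma=\min\{1,R/\|d\|\}$.

iii) Otherwise, leave $x$ unchanged and declare the block *quiet*.

An empty block is always quiet. The lemmas below are proved in the Appendix.

*Lemma 2.1:* a) Every move lowers $J$ by at least $\delta R^2/2$.

b) Suppose that block $z$ was declared quiet and that none of its neighbors has moved since. Then, at the current point $x$, every vector $y$ supported in $I_z$ satisfies

$$y^TH(x)y\ge-4\delta\|y\|^2,\qquad \big(\nabla J(x)^Ty\big)^2\le\delta R^2\,y^T\big(H(x)+6\delta I\big)y. \tag{9}$$

*4) Cost of a Visit:* Let $h=\min\{2r,L\}$. Let $\varphi(r)$ equal $1$, $\log 2r$, or $r$ for $D=1$, $2$, or $3$, respectively.

*Lemma 2.2:* Factoring a block takes $O(h^D\varphi(r)v)$ work. The rest of a visit takes $O(h^D\varphi(r))$ work.

### C. The Approximate Scaled Gradient Step

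Suppose that (9) holds for every block at the same point $x$. Consider the system

$$Cs=-\nabla J(x),\qquad C=H(x)+6\delta I. \tag{10}$$

*Lemma 2.3:* We have $C\succeq\delta I$. The solution of (10) satisfies $\|s\|\le2\sqrt p\,R$, and its restriction to any set $I_z^+$ has norm at most $11R$.

The last bound does not grow with the mesh. It allows (5) to be applied one block at a time, even though $\|s\|$ may be large.

Let $\kappa=6+K/\delta$. Let $\hat s$ be the result of

$$\Big\lceil\tfrac12\sqrt\kappa\,\ln\big(4\kappa^{3/2}\big)\Big\rceil \tag{11}$$

conjugate gradient iterations for (10), started from zero and stopped earlier if the solution is reached.

*Lemma 2.4:* Under the same supposition, $\|\nabla J(x+\hat s)\|\le\varepsilon$.

### D. The Algorithm and its Convergence

*1) The Algorithm:* The data are $x^0$, $\varepsilon$, $K$, the sites, and an admissible $r$. The value of $\Delta$ is not needed.

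*Step 0:* Set $x=x^0$. Put all blocks on a list, and give each of them age $v$.

*Step 1:* If the list is empty, go to Step 4.

*Step 2:* Remove any block $z$ from the list and visit it.

*Step 3:* If a move was made, increase the age of each neighbor of $z$ by one, and add to the list each neighbor that is not on it. In either case, return to Step 1.

*Step 4:* Compute $\hat s$ and return $x+\hat s$.

*2) Convergence and Work:* The following theorem is the main result.

*Theorem 2.1:* Let $J$ be bounded below and mesh-interconnected, with a $K$-Lipschitz gradient, and let $H$ be as in Section II-A. For every $\varepsilon>0$ and every admissible $r$, the algorithm stops and returns a point at which $\|\nabla J\|\le\varepsilon$. Its work is

$$W=O\left(\frac{\varphi(r)}{r^2}\cdot\frac{nK\Delta}{\varepsilon^2}+n\big[r^{D-1}\varphi(r)+r\log 2r\big]\right). \tag{12}$$

In particular, the points $x^k$ returned for $\varepsilon=2^{-k}$, $k\ge1$, satisfy $\lim_{k\to\infty}\nabla J(x^k)=0$.

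By Remark 2.1, the last assertion requires only the assumptions on $J$ made in [1]. The first term of (12) is the bound for gradient descent multiplied by $\varphi(r)/r^2$. A more accurate scaling matrix admits larger blocks and so reduces this term.

*Corollary 2.1:* In Theorem 2.1, let $J$ be twice continuously differentiable and let $H=\nabla^2J$.

a) Suppose that the Hessian is $\rho$-Lipschitz and that $\Lambda=K^2/(\rho\sigma)\ge1$. Then $r=\lfloor\Lambda^{2/(3D+6)}\rfloor$ is admissible, and

$$W=\begin{cases}
O\big(K\Delta\sigma^{-2}\Lambda^{-4/9}+n\Lambda^{2/9}\log2\Lambda\big),&D=1,\\[2pt]
O\big([K\Delta\sigma^{-2}\Lambda^{-1/3}+n\Lambda^{1/6}]\log2\Lambda\big),&D=2,\\[2pt]
O\big(K\Delta\sigma^{-2}\Lambda^{-2/15}+n\Lambda^{2/5}\big),&D=3.
\end{cases} \tag{13}$$

Thus, if $b,K,\rho$ are fixed and $\Delta=O(n)$, the work per variable as $\sigma\to0$ is respectively

$$O(\sigma^{-14/9}),\qquad O\big(\sigma^{-5/3}\log(1/\sigma)\big),\qquad O(\sigma^{-28/15}),$$

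uniformly in $n$.

b) Consider a family of problems with fixed $b$ and $K$, with $\Delta=O(n)$, and with uniformly continuous Hessians that share a modulus of continuity. Then $r$ can be chosen so that $W/n=o(\sigma^{-2})$ as $\sigma\to0$, uniformly in $n$.

*Remark 2.2:* The case $D=2$ of (13) is (4). For the present method, it also answers the question of block size raised in [1, Remark 2.2]: the bound is achieved by overlapping squares with side of order $\Lambda^{1/6}$.

## III. Examples

### A. Weighted Least Squares State Estimation

The application studied in [1] is power system state estimation. Consider the estimation of $n$ bus phase angles when the voltage magnitudes are known. The objective is

$$J(x)=\tfrac12\sum_j w_j\big(m_j-P_j(x)\big)^2, \tag{14}$$

where $m_j$ is a reading and $w_j>0$ is its weight. A line flow $P_j$ is an affine combination of the sine and cosine of an angle difference, and an injection is a sum of line flows.

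Assume that the buses lie in an $L\times L$ array of cells, with $L^2=O(n)$ and $O(1)$ buses per cell. Assume that any two buses occurring in one measurement lie in equal or touching cells, and that each bus occurs in $O(1)$ measurements. Finally, let the coefficients, weights, and readings be bounded independently of $n$.

Then $J$ is mesh-interconnected with $D=2$ and $b=O(1)$. Since $0\le J=O(n)$, every starting point has $\Delta=O(n)$. Each row of the Hessian has $O(1)$ nonzero entries, all uniformly bounded and uniformly Lipschitz. The norm of a symmetric matrix is at most its largest absolute row sum, so $K$ and $\rho$ can be chosen independently of $n$.

*Remark 3.1:* If the magnitudes are also unknown, the objective is quartic in them and its gradient is in general not globally Lipschitz. Theorem 2.1 does not cover that formulation as it stands.

### B. Conventional Approaches

The usual methods cannot attain the exponents of Corollary 2.1, however their linear algebra is organized. Following [10], call a method *zero-respecting* if, when started at the origin, it gives a variable a nonzero value only after it has evaluated a nonzero partial derivative, of some order, involving that variable. The standard deterministic gradient, accelerated gradient, and regularized Newton methods are of this kind. The next statement is the lower bound of [10], rescaled and placed on a mesh.

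*Proposition 3.1:* There is an absolute constant $c>0$ with the following property. For $n=L^D$ and positive $K,\rho,\Delta,\varepsilon$, there is a mesh-interconnected $J$ with $b=1$, with Lipschitz constants at most $K$ and $\rho$, and with gap at most $\Delta$ at the origin, on which every zero-respecting method must evaluate derivatives at no fewer than

$$\min\Big\{n,\ \big\lfloor c\,\Delta\,\varepsilon^{-2}\min\{K,\sqrt{\rho\varepsilon}\}\big\rfloor\Big\} \tag{15}$$

points before it reaches $\|\nabla J\|\le\varepsilon$.

Take $K$ and $\rho$ fixed, $\Delta=n$, and $n\ge\sigma^{-2}$. Then (15) is $\Omega(\sigma^{-2})$ as $\sigma\to0$. A zero-respecting method that evaluates the whole gradient at each point therefore needs $\Omega(n\sigma^{-2})$ work in the worst case. Our method avoids this cost because its evaluations, until the last step, concern single blocks.

### C. Application of the Proposed Method

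Corollary 2.1 applies to (14) from any starting point. Table I compares the resulting guarantee with those recalled in Section I. The last row is the smallest when $\sigma$ is small and $n\gg\sigma^{-2/3}$.

**TABLE I**
Work Bounds on a Two-Dimensional Mesh with $K,\rho$ Fixed (Logarithms and Start-Up Terms Omitted)

| Method | Total work | Work per variable, $\Delta=O(n)$ |
|---|---|---|
| Gradient or coordinate descent [2], [3] | $n\Delta\varepsilon^{-2}$ | $\sigma^{-2}$ |
| Accelerated or Newton–CG [4]–[6], for $\varepsilon=O(1)$ | $n\Delta\varepsilon^{-7/4}$ | $n^{1/8}\sigma^{-7/4}$ |
| Cubic Newton with nested dissection [9], [16] | $n^{3/2}\Delta\varepsilon^{-3/2}$ | $n^{3/4}\sigma^{-3/2}$ |
| Cubic Newton, if an iteration cost only $O(n)$ | $n\Delta\varepsilon^{-3/2}$ | $n^{1/4}\sigma^{-3/2}$ |
| Proposed method | $n^{5/6}\Delta\varepsilon^{-5/3}$ | $\sigma^{-5/3}$ |

These are worst-case bounds in exact arithmetic. The constants in (7) are large and have not been optimized, and we report no numerical tests.

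## IV. Conclusion

Local block relaxation followed by one global scaled gradient step retains the convergence guarantee of [1] and admits an explicit work bound. Consider meshes of bounded density and dimension at most three, with fixed Lipschitz constants for the gradient and Hessian and with gap $O(n)$. For these, the bound is linear in $n$ and its exponent in $1/\sigma$ is less than two. The bound is proved for the method of Section II, not for the original algorithm of [1]. We do not know whether the exponents $14/9$, $5/3$, and $28/15$ are optimal.

## Appendix

*Proof of Lemma 2.1:* Suppose that block $z$ has age at most $v-1$ and was last factored at $\bar x$. Let $x'$ agree with the current point $x$ on $I_z^+$ and with $\bar x$ elsewhere. Only moves in neighbors of $z$ affect $I_z^+$, and each has length at most $R$. Hence $\|x'-\bar x\|\le(v-1)R$.

Let $s$ be supported in $I_z$ with $\|s\|\le R$. We identify such vectors with their restrictions to $I_z$. Then $g_z(x)=g_z(x')$ and $g_z(x+s)=g_z(x'+s)$. Applying (5) with center $\bar x$ and using (8), we get

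$$\|g_z(x+s)-g_z(x)-\bar H_zs\|\le\delta\|s\|. \tag{A1}$$

Integration along the segment from $x$ to $x+s$ gives

$$J(x+s)\le J(x)+g_z(x)^Ts+\tfrac12s^T(\bar H_z+\delta I)s. \tag{A2}$$

a) When a rule is applied, the age is at most $v-1$, so (A2) is available. Under rule i), it gives a decrease of at least $\delta R^2/2$.

Under rule ii), put $\lambda=g_z^TC_z^{-1}g_z=d^TC_zd$. Then $\lambda>\delta R^2$ and $\lambda\ge\delta\|d\|^2$. By (A2), the decrease is at least $\gamma\lambda-\gamma^2\lambda/2\ge\gamma\lambda/2$. Moreover,

$$\gamma\lambda=\min\{\lambda,\ R\lambda/\|d\|\}\ge\min\{\lambda,\ R\sqrt{\delta\lambda}\}\ge\delta R^2.$$

b) Neither the age nor $g_z$ has changed since the block was declared quiet, so (A1) holds at the current point. By (5) with center $x$, it also holds with $H_z(x)$ in place of $\bar H_z$. Subtracting gives $\|H_z(x)-\bar H_z\|\le2\delta$. Since $\bar H_z\succ-2\delta I$, the first inequality in (9) follows. We also obtain $C_z\preceq H_z(x)+5\delta I$. The second inequality then follows from

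$$(g_z^Ty)^2\le(g_z^TC_z^{-1}g_z)(y^TC_zy)\le\delta R^2\,y^TC_zy.\qquad\square$$

*Proof of Lemma 2.2:* The sites of a block lie in a box of side at most $h$, so $g_z$ and $H_z$ have $O(h^D)$ entries to evaluate. Order the variables by nested dissection [16]. That is, cut the box along its middle planes, which are one site thick, order the subboxes recursively, and put the cut last.

At depth $k$ there are at most $2^{Dk}$ nonempty boxes, each of side at most $t=h2^{-k}$, where $t\ge1$. For a variable in the cut of such a box, the nonzeros of its Cholesky column lie in that cut or at the sites surrounding the box. These hold $O(t^{D-1})$ variables. The box therefore contributes $O(t^{2D-2})$ nonzeros and $O(t^{3D-3})$ operations. Summing over the depths, the factor has

$$O\Big(h^D\sum_t t^{D-2}\Big)=O(h^D\varphi(r))$$

nonzeros, and it is computed in

$$O\Big(h^D\sum_t t^{2D-3}\Big)=O(h^D\varphi(r)r^{D-1})$$

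operations. The rest of a visit needs at most two triangular solves and $O(h^D)$ further work.

It remains to construct $q_z$. Suppose that the factorization of $F=\bar H_z+2\delta I$ meets its first nonpositive pivot. Let $F_0\succ0$ be the leading submatrix already factored, and let $f$ be the part of the pivot column of $F$ above the diagonal. The vector $q=(-F_0^{-1}f,1,0)$ is obtained from the partial factor by two triangular solves, and $q^TFq$ equals the pivot. Take $q_z=q/\|q\|$. $\square$

*Proof of Lemma 2.3:* Write $g=\nabla J(x)$ and $H=H(x)$. Let $\psi(t)=\cos(\pi t/2)$ for $|t|\le1$, and $\psi(t)=0$ otherwise. Define

$$\chi_z(i)=\prod_{l=1}^D\psi\big(a_l(i)/r-z_l\big),\qquad X_z=\operatorname{diag}(\chi_z).$$

Then $\chi_z$ is supported in $I_z$, and $\sum_zX_z^2=I$. For adjacent $i,j$ we have $|\chi_z(i)-\chi_z(j)|\le\pi D/(2r)$.

Expanding both sides verifies the localization formula: for every $y\in\Re^n$,

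$$(X_zy)^TC(X_zy)=(X_z^2y)^TCy+E_z(y), \tag{A3}$$

where

$$E_z(y)=-\tfrac12\sum_{i,j}H_{ij}\big(\chi_z(i)-\chi_z(j)\big)^2y_iy_j.$$

A term of this sum vanishes unless $i,j\in I_z^+$. Each row of $H$ has norm at most $K$ and at most $3^Db$ nonzeros, so its absolute sum is at most $3^{D/2}\sqrt b\,K$. Also, because $I_z^+$ meets only neighboring blocks,

$$\sum_{i\in I_z^+}y_i^2\le\sum_{z'\sim z}\|X_{z'}y\|^2. \tag{A4}$$

With (7) and $\pi^2<10$, these facts give

$$|E_z(y)|\le\frac{\pi^2D^2\,3^{D/2}\sqrt b\,K}{8r^2}\sum_{i\in I_z^+}y_i^2\le\frac{\delta}{4\cdot3^D}\sum_{z'\sim z}\|X_{z'}y\|^2. \tag{A5}$$

Summing (A3) over $z$ now yields

$$\Big|\sum_z(X_zy)^TC(X_zy)-y^TCy\Big|\le\frac\delta4\|y\|^2. \tag{A6}$$

By (9), the term with index $z$ is at least $2\delta\|X_zy\|^2$. Thus $C\succeq\frac74\delta I\succeq\delta I$. Write $\|y\|_C^2=y^TCy$. Since all terms of the sum in (A6) are nonnegative, we also have

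$$\|X_zy\|_C^2\le\|y\|_C^2+\tfrac\delta4\|y\|^2\le2\|y\|_C^2. \tag{A7}$$

Now let $s$ solve (10). Put $A=\max_z\|X_zs\|_C$, and choose $z$ attaining the maximum. Every $z'$ satisfies $\|X_{z'}s\|^2\le A^2/\delta$, so (A5) gives $|E_z(s)|\le A^2/4$. The vector $X_z^2s$ is supported in $I_z$. By (9), and by (A7) applied to $y=X_zs$,

$$|g^TX_z^2s|\le\sqrt\delta\,R\,\|X_z^2s\|_C\le\sqrt{2\delta}\,RA.$$

Using $Cs=-g$ in (A3), we find

$$A^2\le\sqrt{2\delta}\,RA+A^2/4.$$

Hence $A\le\frac43\sqrt{2\delta}\,R\le2\sqrt\delta\,R$, and so $\|X_{z'}s\|\le2R$ for every $z'$.

It follows that $\|s\|^2=\sum_{z'}\|X_{z'}s\|^2\le4pR^2$. By (A4), the squared norm of $s$ on any set $I_z^+$ is at most $4\cdot3^DR^2\le108R^2<(11R)^2$. $\square$

*Proof of Lemma 2.4:* Keep the notation of the previous proof, and let $e=\nabla J(x+s)-g-Hs$. Let $s^z$ agree with $s$ on $I_z^+$ and vanish elsewhere. By the locality of $\nabla J$ and the sparsity of $H$, the components of $e$ in $I_z$ equal those of

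$$\nabla J(x+s^z)-g-Hs^z.$$

Lemma 2.3 gives $\|s^z\|\le11R$. By (5) and (8), these components have norm at most $11\delta R$. The blocks cover all variables, so $\|e\|\le11\sqrt p\,\delta R$. Since $g+Hs=-6\delta s$,

$$\|\nabla J(x+s)\|\le6\delta\|s\|+\|e\|\le23\sqrt p\,\delta R. \tag{A8}$$

The spectrum of $C$ lies in $[\delta,\kappa\delta]$. After $t$ conjugate gradient iterations from zero, the error in the $C$-norm is at most $2e^{-2t/\sqrt\kappa}\|s\|_C$ [19, Ch. 6]. With $t$ given by (11),

$$\|\hat s-s\|\le2\sqrt\kappa\,e^{-2t/\sqrt\kappa}\|s\|\le\frac{\|s\|}{2\kappa}\le\frac{\sqrt p\,R}{\kappa}.$$

Because $K/\kappa\le\delta$, the Lipschitz condition and (A8) give $\|\nabla J(x+\hat s)\|\le24\sqrt p\,\delta R=\varepsilon$. $\square$

*Proof of Theorem 2.1:* By Lemma 2.1a), the number $N$ of moves satisfies

$$N\le\frac{2\Delta}{\delta R^2}=\frac{1152\,p\,\delta\Delta}{\varepsilon^2}. \tag{A9}$$

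Each visit removes one block from the list, and each move adds at most $3^D$. There are therefore at most $p+3^DN$ visits, and Step 4 is reached.

Whenever Step 1 is executed, each block off the list was declared quiet at its last visit, and none of its neighbors has moved since. At Step 4, (9) thus holds for all blocks, and Lemma 2.4 gives the required accuracy.

The ages increase by at most $3^DN$ in total. Each factorization of a block after its first requires $v$ new increments of its age. Hence blocks are factored at most $p+3^DN/v$ times. By Lemma 2.2, Steps 0–3 take

$$O\big(h^D\varphi(r)(pv+N)\big)$$

work. Since $(L/r+2)\min\{2r,L\}\le4L$, we have $ph^D\le(4L)^D=O(n)$. By (A9), this work is

$$O\big(n\varphi(r)\,[\,r^{D-1}+\delta\Delta/\varepsilon^2\,]\big),$$

where $\delta=O(K/r^2)$. Finally, $\kappa\le7r^2$, and $C$ has $O(n)$ nonzeros. Step 4 therefore takes $O(nr\log2r)$ work. Adding the two bounds proves (12).

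The last assertion follows because an admissible $r$ exists for every $\varepsilon$. $\square$

*Proof of Corollary 2.1:* a) The chosen $r$ satisfies $r^{3D/2+3}\le\Lambda$. The left side of (6) is thus at most $\rho r^{3D/2+1}\sigma/K\le K/r^2$, so $r$ is admissible. Also $r\ge\frac12\Lambda^{2/(3D+6)}$. Substituting in (12) and using $n/\varepsilon^2=\sigma^{-2}$ gives (13).

b) Any fixed $r$ is admissible for the whole family once $\sigma$ is small enough. For this $r$, (12) gives

$$\limsup_{\sigma\to0}\ \sup\ \sigma^2W/n=O\big(\varphi(r)/r^2\big),$$

where the supremum is over the family. The right side tends to zero as $r\to\infty$. It therefore suffices to let $r$ grow slowly enough as $\sigma\to0$. $\square$

*Proof of Proposition 3.1:* For each $T\ge1$, Carmon et al. [10] construct a smooth function $f_T:\Re^T\to\Re$ with the following properties.

i) It is a sum of terms, each depending on at most two consecutive variables.

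ii) $f_T(0)-\inf f_T\le12T$.

iii) Its gradient and Hessian are Lipschitz with absolute constants $\ell_1$ and $\ell_2$.

iv) $\|\nabla f_T(u)\|>1$ whenever $u_T=0$.

v) If $u_j=0$ for all $j\ge i$, then every partial derivative at $u$ that involves an index greater than $i$ vanishes.

Put

$$\mu=\min\{K/\ell_1,\sqrt{\rho\varepsilon/\ell_2}\},\qquad T=\min\{n,\lfloor\mu\Delta/(12\varepsilon^2)\rfloor\}.$$

For a suitable absolute $c$, this $T$ is at least (15), and we may assume that $T\ge1$. Number the sites along a path through the mesh, with one variable per site, and define

$$J(x)=\frac{\varepsilon^2}{\mu}\,f_T\Big(\frac{\mu x_1}{\varepsilon},\dots,\frac{\mu x_T}{\varepsilon}\Big).$$

By i), $J$ is mesh-interconnected. Its gap is at most $12T\varepsilon^2/\mu\le\Delta$. Its Lipschitz constants are at most $\mu\ell_1\le K$ and $\mu^2\ell_2/\varepsilon\le\rho$.

By v) and induction, a zero-respecting method that has evaluated derivatives at $t$ points can give nonzero values only to $x_1,\dots,x_t$. For $t<T$, property iv) then gives $\|\nabla J\|>\varepsilon$. $\square$
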